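\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathcal K}
\newcommand{\C}{\mathcal C}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\ph}{\varphi}
\newcommand{\ox}{\bar x}
\newcommand{\ow}{\bar w}
\newcommand{\ov}{\bar v}
\newcommand{\oz}{\bar z}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Regular Lifts of Piecewise Linear Composite Problems\\ with Applications to Minimax and Conic Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
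\maketitle

\begin{abstract}
Nondegeneracy and the composite strong second-order sufficient condition extend Robinson's stability conditions from nonlinear programs to problems with convex piecewise linear outer functions. We ask whether they describe a larger class of problems once auxiliary variables are allowed, and prove that they do not. Every problem satisfying them has the same optimal values and solutions, under all small perturbations, as a smooth nonlinear program satisfying Robinson's conditions. For canonical perturbations the converse holds too. The least number of inequality constraints in such a program is an invariant of the critical cone. It is polynomially bounded in fixed dimension, and it equals $2^{m-1}$ for a proximal problem of the maximum norm on $\R^m$. We also determine exactly which cone reducible problems, including second-order cone and semidefinite programs, admit such a reformulation.
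\end{abstract}

\noindent\textbf{Keywords} piecewise linear functions $\cdot$ nondegeneracy $\cdot$ full stability $\cdot$ strong regularity $\cdot$ extended formulations

\noindent\textbf{Mathematics Subject Classification} 49J52 $\cdot$ 90C30 $\cdot$ 90C31

\section{Introduction}

The model result of sensitivity analysis is Robinson's theorem \cite{rob} on nonlinear programs (NLPs). It gives Lipschitz stability of solutions under the linear independence constraint qualification (LICQ) and the strong second-order sufficient condition (SSOSC). Mordukhovich and Sarabi \cite{ms} studied the more general composite problems with a \emph{convex piecewise linear} (CPWL) outer function. They replaced LICQ by \emph{nondegeneracy}, a condition going back to \cite{rob84} that is strictly weaker than LICQ even for polyhedral constraints \cite{mrs}. Under it they characterized full stability \cite{lpr} by a \emph{composite SSOSC}. This line of work has since been carried to multiplier stability and to wider classes of outer functions; see \cite{ms2,br,mtw,go}.

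LICQ, however, is a property of a formulation, and a problem has many formulations. We therefore ask:
\begin{quote}
\emph{Is every nondegenerate, fully stable CPWL composite problem an ordinary NLP satisfying LICQ and SSOSC, written with some of its variables eliminated?}
\end{quote}
We call such an NLP a \emph{regular lift}. The two obvious candidates fail already for the projection of a small vector $v\in\R^3$ onto the cone $\{(t,z_1,z_2):0\le z_1\le t,\ 0\le z_2\le t\}$. Its four inequalities violate LICQ at the origin. Its description as $\{Ry:y\ge0\}$, where $R$ has columns $(1,0,0)$, $(1,1,0)$, $(1,0,1)$, $(1,1,1)$, violates SSOSC along $(1,-1,-1,1)\in\ker R$. But consider
\[
\text{minimize }\ \tfrac12\|Ry-v\|^2+\rho\,y_2y_3\quad\text{subject to }\ y\ge0 .
\]
For small $\rho>0$ this program is strongly convex. It also computes the projection exactly, since every point of the cone has a representation with $y_2y_3=0$.

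Our first result is that every pointed polyhedral cone has a quadratic correction of this kind. It follows that the answer to the question is \emph{yes}. More generally, for cone reducible outer functions and canonical perturbations, a regular lift exists if and only if the problem is nondegenerate and fully stable and the subdifferential of the outer function is polyhedral near the multiplier. We then identify the least number of inequality constraints in a regular lift and show that it can be exponential. Thus the gain of the CPWL framework over Robinson's is one of size.

The closest work known to us concerns smooth slack variables and parameterizations \cite{lff,dw,lkb,lf}. Squared slacks preserve second-order sufficiency only under strict complementarity (see \cite[Theorem~2.4]{dw}), which is the case where our lifts need no inequalities. Kaibel and Walter \cite{kw} studied the related linear question of representing a polytope as a projection of a simple one, where no second-order condition arises. Our construction borrows two classical devices: repeated subdivision of edges, familiar from toric geometry \cite{dp}, and product penalties for complementarity \cite{lpra}. The new point is that the penalty can be made exact and positive definite along the fibers at the same time.

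Section~2 fixes the setting and states the known results we use. Section~3 constructs the quadratic corrections. Section~4 contains the characterization of regular lifts and the formula for their size. Section~5 treats minimax and conic problems and shows that the characterization does not extend to piecewise linear-quadratic outer functions.

Notation follows \cite{rw}. In particular, $\delta_D$, $\sigma_D$ and $N_D$ are the indicator function, support function and normal cone of a convex set $D$, and $K^\circ$ is the polar of a cone $K$.

\section{Definitions and Preliminary Results}

Let $\theta\colon\R^m\to\R\cup\{\infty\}$ be proper, closed and convex. Let $\ph_0\colon\R^n\times\R^d\to\R$ and $\Phi\colon\R^n\times\R^d\to\R^m$ be $C^2$ near $(\ox,\ow)$, with $\theta$ finite at $\oz:=\Phi(\ox,\ow)$. We study the problems
\begin{equation}\label{P}
\text{minimize }\ \ph(x,w)-\la v,x\ra\ \text{ over }x\in\R^n,\qquad \ph:=\ph_0+\theta\circ\Phi,
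\end{equation}
for $(w,v)$ near $(\ow,\ov)$. Denote by $m_\gamma(w,v)$ and $M_\gamma(w,v)$ the infimum and the set of minimizers over $\|x-\ox\|\le\gamma$. Radii $\gamma$ are always small enough for the local assumptions on the data to apply. The point $\ox$ is \emph{fully stable} if, for some $\gamma>0$, we have $M_\gamma(\ow,\ov)=\{\ox\}$ and both $M_\gamma$ and $m_\gamma$ are single-valued and Lipschitz near $(\ow,\ov)$. Every smaller radius then gives the same two mappings near $(\ow,\ov)$.

We fix a multiplier $\bar\lambda\in\partial\theta(\oz)$ with $\ov=\nabla_x\ph_0(\ox,\ow)+\nabla_x\Phi(\ox,\ow)^*\bar\lambda$. Except in Example~\ref{plq}, we assume that $\theta$ is \emph{cone reducible} at $\oz$ (cf.\ \cite{bs,sh}):
\begin{equation}\label{red}
\theta(z)=g(z)+\sigma_D(h(z))\quad\text{for $z$ near $\oz$}.
\end{equation}
Here $g$ and $h$ are $C^2$, $h(\oz)=0$, $\nabla h(\oz)$ is surjective, and $D\subset\R^s$ is closed and convex with nonempty interior. Then $\partial\theta(\oz)=\nabla g(\oz)+\nabla h(\oz)^*D$, and we let $\bar\mu\in D$ correspond to $\bar\lambda$.

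A CPWL function satisfies $\theta(z)=\theta(\oz)+\sigma_{\partial\theta(\oz)}(z-\oz)$ near $\oz$. It therefore has the form \eqref{red} with $g,h$ affine and $D$ a polyhedron; this is the linear reduction of \cite[Lemma~3.1]{ms}. The indicators of second-order and semidefinite cones are also cone reducible.

Put $\psi_0:=\ph_0+g\circ\Phi$ and $\Psi:=h\circ\Phi$, so that locally $\ph=\psi_0+\sigma_D\circ\Psi$, and define
\[
\ell:=\psi_0+\la\bar\mu,\Psi\ra,\qquad A:=\nabla_x\Psi(\ox,\ow),\qquad H:=\nabla^2_{xx}\ell(\ox,\ow),\qquad \K:=N_D(\bar\mu).
\]
We have $\Psi(\ox,\ow)=0$ and $\nabla_x\ell(\ox,\ow)=\ov$. The \emph{reduced critical cone} $\K$ is pointed because $D$ has interior points.

The \emph{nondegeneracy} condition ND means that $A$ is surjective. For CPWL functions this is the condition ND of \cite{ms}, shown there to be equivalent to the second-order qualification condition. We call the parameterization \emph{ample} if the full Jacobian $\nabla\Phi(\ox,\ow)$ is surjective, as it is for canonical perturbations $\Phi(x)+w$. A convex set is \emph{polyhedral at} one of its points if it coincides with a convex polyhedron near that point.

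\begin{theorem}[\textbf{full stability of CPWL composite problems}; {\cite[Theorem~4.1]{ms}}]\label{MS}
Let $\theta$ be CPWL and let ND hold. Then $\ox$ is fully stable if and only if
\begin{equation}\label{ssosc}
\la u,Hu\ra>0\quad\text{for all }u\ne0\text{ with }Au\in\spn\K .
\end{equation}
\end{theorem}

In \cite{ms} the subspace in \eqref{ssosc} is written through the domain of $\partial^2\theta(\oz,\bar\lambda)$. That domain is the span of the critical cone $N_{\partial\theta(\oz)}(\bar\lambda)=\nabla h(\oz)^{-1}\K$, so the two forms agree.

Next consider an NLP with $C^2$ data in the variables $\xi=(x,y)$:
\begin{equation}\label{N}
\text{minimize }\ f(\xi,w)-\la v,x\ra\quad\text{subject to }\ c_i(\xi,w)\le0\ \ (1\le i\le k),\quad c_i(\xi,w)=0\ \ (k<i\le k').
\end{equation}
Write $\pi\xi:=x$. Let $\bar\xi=(\ox,\bar y)$ be a Karush--Kuhn--Tucker (KKT) point for $(\ow,\ov)$ at which LICQ holds, and let $G$ be the Hessian in $\xi$ of the Lagrangian there. Let $\C$ be the critical cone. It is defined by the linearized active constraints, those with positive multipliers being taken as equations. We call \eqref{N} \emph{regular} if in addition SSOSC holds, that is, $G$ is positive definite on $\spn\C$. The following facts are classical \cite{rob,jit}; see also \cite[Section~2G]{dr}.

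\begin{theorem}[\textbf{sensitivity of regular NLPs}]\label{Rob}
Let \eqref{N} be regular and let $U$ be a small closed ball around $\bar\xi$. For $(w,v)$ near $(\ow,\ov)$, problem \eqref{N} has a unique minimizer $\xi(w,v)=(x(w,v),y(w,v))$ over $U$, and it is the only KKT point near $\bar\xi$. The mapping $\xi(\cdot,\cdot)$ is Lipschitz with $\xi(\ow,\ov)=\bar\xi$. The optimal value $\nu(w,v)$ is $C^1$ with $\nabla_v\nu(w,v)=-x(w,v)$. The directional derivative of $\xi(\ow,\cdot)$ at $\ov$ in direction $\zeta$ is the unique solution of
\begin{equation}\label{QP}
\text{minimize }\ \tfrac12\la\xi,G\xi\ra-\la\zeta,\pi\xi\ra\quad\text{over }\xi\in\C .
\end{equation}
\end{theorem}

\begin{definition}[\textbf{regular lifts}]
A regular NLP \eqref{N} is a \emph{regular lift} of \eqref{P} if, for some $\gamma>0$, we have $m_\gamma=\nu$ near $(\ow,\ov)$. Its \emph{size} is the number $k$ of inequality constraints.
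\end{definition}

Only the optimal values are required to agree. Proposition~\ref{nec} shows that the solutions then agree as well.

We will often use the Finsler--Debreu lemma \cite{deb}. It says that if $q_1,q_2$ are quadratic forms on a finite-dimensional space, $q_1\ge0$, and $q_2>0$ at every nonzero zero of $q_1$, then $q_1+\varepsilon q_2$ is positive definite for all small $\varepsilon>0$.

\section{Resolutions of Polyhedral Cones}

This section is purely geometric. We first isolate the properties of the term $y_2y_3$ used in the Introduction.

\begin{definition}[\textbf{resolutions}]
Let $K\subset\R^s$ be a pointed polyhedral cone. A \emph{resolution} of $K$ of size $k\ge0$ consists of a linear map $R\colon\R^k\to\R^s$ and a quadratic form $q$ on $\R^k$ such that
\begin{itemize}
\item[(R1)] $R\,\R^k_+=K$;
\item[(R2)] $\min\{q(y):y\ge0,\ Ry=z\}=0$ for every $z\in K$;
\item[(R3)] $q(y)>0$ for every nonzero $y\in\ker R$.
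\end{itemize}
The least size of a resolution of $K$ is denoted by $\kappa(K)$.
\end{definition}

Clearly $\kappa$ is invariant under linear isomorphisms of cones. Denote the columns of $R$ by $r_i$. We call a resolution \emph{graphical} if $q(y)=\sum_{i<j}q_{ij}y_iy_j$ with all $q_{ij}=q_{ji}\ge0$. Two distinct indices, or the corresponding columns, are then \emph{adjacent} if $q_{ij}=0$. A vector $y\ge0$ has $q(y)=0$ exactly when the indices in its support are pairwise adjacent.

\begin{lemma}[\textbf{subdivision of an adjacent pair}]\label{sub}
Let $(R,q)$ be a graphical resolution of $K$, let $i,j$ be adjacent, and let $\tau>0$. Then $K$ has a graphical resolution whose columns are those of $R$ together with $r_i+\tau r_j$. Adjacency of old columns is unchanged, except that $r_i$ and $r_j$ are no longer adjacent. The new column is adjacent precisely to $r_i$, $r_j$ and their common neighbors.
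\end{lemma}

\begin{proof}
For $(y,t)\in\R^k\times\R$ put
\[
T(y,t):=y+t(e_i+\tau e_j),\qquad R':=RT,\qquad q'(y,t):=q(T(y,t))+\varepsilon y_iy_j
\]
with $\varepsilon>0$. Since $q_{ij}=0$,
\[
q'(y,t)=q(y)+\varepsilon y_iy_j+t\sum_{a\ne i,j}(q_{ia}+\tau q_{ja})y_a .
\]
Thus $q'$ has the required form and adjacencies.

The map $T$ sends $\R^{k+1}_+$ into $\R^k_+$. Every $\hat y\ge0$ equals $T(y,t)$ for some $(y,t)\ge0$ with $y_iy_j=0$: take $t=\min\{\hat y_i,\hat y_j/\tau\}$. This gives (R1) and (R2). On $\ker R'$ the form $q\circ T$ is nonnegative and vanishes only on $\ker T$. At a nonzero point of $\ker T$ we have $y_iy_j=\tau t^2>0$. So (R3) holds for small $\varepsilon$ by the Finsler--Debreu lemma.
\end{proof}

A graphical resolution is \emph{compatible} with a linear form $\beta$ if $\beta(r_i)\beta(r_j)\ge0$ for all adjacent $i,j$. We achieve compatibility by repeated subdivision. To control the size, we order the subdivisions as in cylindrical decomposition \cite{col}.

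\begin{lemma}[\textbf{compatible resolutions of the orthant}]\label{comp}
Let $s,p\ge1$. For any $p$ linear forms on $\R^s$, the cone $\R^s_+$ has a graphical resolution of size at most $(p+1)^{2^s-2}$ that is compatible with all of them.
\end{lemma}

\begin{proof}
For $s=1$ take $R=1$ and $q=0$. Let $s>1$ and write points as $(z,t)\in\R^{s-1}\times\R$. After multiplication by a nonzero constant, each given form either does not depend on $t$ or is one of the forms $t-\alpha_a(z)$, $a=1,\dots,p'$.

Consider on $\R^{s-1}$ the forms of the first kind, the forms $\alpha_a$, and the differences $\alpha_a-\alpha_b$ with $a<b$. There are at most $p(p+1)/2$ of them. By induction, $\R^{s-1}_+$ has a graphical resolution compatible with them, with columns $r_1,\dots,r_k$ and $k\le(p+1)^{2^s-4}$. Take the columns $(r_i,0)$ and add the column $e=(0,1)$, leaving $q$ unchanged. This is a graphical resolution of $\R^s_+$ in which $e$ is adjacent to every other column. If $p'=0$, we are done.

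Otherwise put $t_i^0:=0$ and let $t_i^1\le\dots\le t_i^{p'}$ be the numbers $\max\{\alpha_a(r_i),0\}$ in nondecreasing order. Perform rounds $b=1,\dots,p'$. In round $b$, for each $i$ with $t_i^b>t_i^{b-1}$ in turn, apply Lemma~\ref{sub} to the pair $(r_i,t_i^{b-1})$, $e$ and create the column $(r_i,t_i^b)$. We say that this column lies over $i$ at height $t_i^b$. By Lemma~\ref{sub}, the neighbors of $e$ are at every moment the highest columns over the indices $i$. In particular, each step is allowed. The final size is at most $(p+1)k+1\le(p+1)^{2^s-2}$.

Any two adjacent columns other than $e$ have the following property:
\begin{itemize}
\item[$(*)$] they lie over equal or adjacent indices $i,j$, and for some $b$ their heights belong to $[t_i^{b-1},t_i^b]$ and $[t_j^{b-1},t_j^b]$, respectively.
\end{itemize}
Initially this holds with $b=1$. When a column is created in round $b$, its neighbors other than $e$ are its predecessor over $i$ and those currently highest columns that are adjacent to this predecessor. Such a column over $j$ has height $t_j^{b-1}$ or $t_j^b$. Hence $(*)$ persists.

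We now check compatibility. A form independent of $t$ vanishes at $e$, so it is compatible by $(*)$ and the induction hypothesis. A form $t-\alpha_a(z)$ is positive at $e$ and nonnegative at the final neighbors $(r_i,t_i^{p'})$ of $e$.

It remains to test the forms $t-\alpha_a(z)$ on a pair as in $(*)$. No difference of two of the $\alpha_a$ has strictly opposite signs at $r_i$ and $r_j$. We may therefore number the $\alpha_a$ so that their values are nondecreasing at both points. Fix $a$. If $\alpha_a\le0$ at both $r_i$ and $r_j$, then $t-\alpha_a(z)\ge0$ at both columns. Otherwise compatibility with $\alpha_a$ gives $\alpha_a\ge0$ at both points, so $\alpha_a(r_i)=t_i^a$ and $\alpha_a(r_j)=t_j^a$. Then $t-\alpha_a(z)$ is nonnegative at both columns if $a<b$, and nonpositive at both if $a\ge b$.
\end{proof}

\begin{theorem}[\textbf{existence and size of resolutions}]\label{res}
Let $K\subset\R^s$, $s\ge1$, be a pointed cone defined by $p$ linear inequalities. Then $K$ has a resolution, and
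\[
\#\{\text{extreme rays of }K\}\le\kappa(K)\le(p+1)^{2^s-2}.
\]
\end{theorem}

\begin{proof}
Write $K=\{z:\beta_a(z)\ge0,\ a=1,\dots,p\}$. Since $K$ is pointed, $s$ of these forms are linearly independent. Using them as coordinates, we may assume $K\subset\R^s_+$. Take the resolution of $\R^s_+$ that Lemma~\ref{comp} provides for $\beta_1,\dots,\beta_p$.

Let $z\in K$ and choose $y\ge0$ with $Ry=z$ and $q(y)=0$. Suppose that $\beta_a(r_i)<0$ for some $a$ and some $i$ in the support of $y$. By compatibility, $\beta_a(r_j)\le0$ for all $j$ in this support. Then $\beta_a(z)<0$, a contradiction. So $y$ uses only columns lying in $K$. Deleting all other columns, and setting their variables to zero in $q$, gives (R1) and (R2) for $K$ and preserves (R3).

The lower bound holds because, by (R1), every extreme ray contains a nonzero column.
\end{proof}

The lower bound need not be attained. Suppose that $K$ is not simplicial and any two of its extreme rays span a face, as for the cone over a cyclic $4$-polytope with six vertices. With one column on each extreme ray and no others, $r_i$ and $r_i+r_j$ have unique nonnegative preimages. Then (R2) forces $q=0$, contrary to (R3). For cones over cubes, the chain triangulation gives equality.

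\begin{proposition}[\textbf{cones over cubes}]\label{cube}
The cone $K_l:=\{(t,z)\in\R_+\times\R^l:0\le z_j\le t\text{ for all }j\}$ satisfies $\kappa(K_l)=2^l$.
\end{proposition}

\begin{proof}
The extreme rays are generated by the $2^l$ vectors $(1,\mathbf 1_I)$, $I\subset\{1,\dots,l\}$. Take them as the columns of $R$. It suffices to find $q$.

The functions $\omega_J(y):=\sum_{I\supset J}y_I$ form a linear coordinate system, and $\ker R$ is given by $\omega_J=0$ for $|J|\le1$. For $|J|\ge2$ split $J$ into nonempty disjoint sets $J',J''$ and put
\[
q_J:=(\omega_{J'}-\omega_J)(\omega_{J''}-\omega_J).
\]
Both factors are nonnegative for $y\ge0$. If the support of $y$ is a chain, one factor vanishes. Indeed, of two comparable sets containing $J'$ and $J''$, respectively, the larger contains $J$. Every $(t,z)\in K_l$ has a nonnegative preimage supported on the chain of upper level sets of $z$, together with $\emptyset$. Thus every positive combination of the $q_J$ satisfies (R2).

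List the sets with at least two elements as $J_1,\dots,J_b$ by nondecreasing cardinality. Let $V_a$ be the subspace of $\ker R$ on which $\omega_{J_1},\dots,\omega_{J_{a-1}}$ vanish. Then $V_1=\ker R$ and $V_{b+1}=\{0\}$. On $V_a$ we have $q_{J_a}=\omega_{J_a}^2$, which vanishes exactly on $V_{a+1}$. So if $\tilde q$ is positive definite on $V_{a+1}$, then $q_{J_a}+\varepsilon\tilde q$ is positive definite on $V_a$ for small $\varepsilon>0$. Downward induction, starting from $\tilde q=0$, yields a positive combination satisfying (R3).
\end{proof}

\section{Regular Lifts in Composite Optimization}

We return to \eqref{P}. The first step replaces $\ph$ by the conic model
\[
\hat\ph:=\ell+\delta_\K\circ\Psi
\]
through an exact penalty argument.

\begin{lemma}[\textbf{reduction to the critical cone}]\label{model}
Let ND hold and let $D$ be polyhedral at $\bar\mu$. Then $\ox$ is fully stable for $\ph$ if and only if it is fully stable for $\hat\ph$. In that case, for all small $\gamma$, the two optimal value functions coincide near $(\ow,\ov)$.
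\end{lemma}

\begin{proof}
We have $\sigma_D=\la\bar\mu,\cdot\ra$ on $\K$. Hence $\ph\le\hat\ph$, with equality wherever $\Psi\in\K$. By polyhedrality there is $\varepsilon>0$ such that $\bar\mu+\eta\in D$ for all $\eta\in\K^\circ$ with $\|\eta\|\le\varepsilon$. Therefore
\[
\ph(x,w)\ge\ell(x,w)+\varepsilon\dist(\Psi(x,w);\K).
\]
By ND and the Lyusternik--Graves theorem, there is $C>0$ with the following property. For every $(x,w)$ near $(\ox,\ow)$, some $x'$ satisfies $\Psi(x',w)\in\K$ and $\|x'-x\|\le C\dist(\Psi(x,w);\K)$. In particular, $x'\to\ox$ as $(x,w)\to(\ox,\ow)$. Near $(\ox,\ow,\ov)$ the vector $\nabla_x\ell(x,w)-v$ has norm less than $\varepsilon/C$. Consequently, for $(x,w,v)$ close to this point,
\begin{equation}\label{pen}
\Psi(x,w)\notin\K\quad\Longrightarrow\quad\hat\ph(x',w)-\la v,x'\ra<\ph(x,w)-\la v,x\ra .
\end{equation}

Suppose $\ox$ is fully stable for $\ph$. For $(w,v)$ near $(\ow,\ov)$ the minimizer is close to $\ox$, so it satisfies $\Psi\in\K$ by \eqref{pen}. It is then the unique minimizer for $\hat\ph$ as well, with the same value.

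Conversely, suppose $\ox$ is fully stable for $\hat\ph$ with radius $\hat\gamma$. Take $\gamma\le\hat\gamma$ so small that \eqref{pen} holds, with $\|x'-\ox\|\le\hat\gamma$, whenever $\|x-\ox\|\le\gamma$ and $(w,v)$ is near $(\ow,\ov)$. Points of the $\gamma$-ball with $\Psi\notin\K$ then have objective value in \eqref{P} strictly above the optimal value for $\hat\ph$. At its other points the two objectives agree. The minimizer for $\hat\ph$ lies in this ball when $(w,v)$ is near $(\ow,\ov)$, so it is also the unique minimizer for $\ph$.
\end{proof}

Next we derive the restrictions that a regular lift imposes on the original problem.

\begin{proposition}[\textbf{consequences of a regular lift}]\label{nec}
Let \eqref{N} be a regular lift of \eqref{P}. Then:

{\bf(i)} $M_\gamma(w,v)=\{x(w,v)\}$ near $(\ow,\ov)$, and $\ox$ is fully stable.

{\bf(ii)} If the parameterization is ample, then ND holds.

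{\bf(iii)} If ND holds, then $D$ is polyhedral at $\bar\mu$.
\end{proposition}

\begin{proof}
The set $M_\gamma(w,v)$ is nonempty by lower semicontinuity. Each of its points $x$ satisfies $\nu(w,v')\le\nu(w,v)-\la v'-v,x\ra$ for $v'$ near $v$. Hence $x=-\nabla_v\nu(w,v)=x(w,v)$. This proves (i), without using \eqref{red}.

For $\mu\in D$ put $v_\mu:=\ov+A^*(\mu-\bar\mu)$ and $\mu_t:=(1-t)\bar\mu+t\mu$. We claim that
\begin{equation}\label{seg}
x(\ow,v_{\mu_t})=\ox\quad\text{for all small }t>0 .
\end{equation}
Let $L>0$ be a Lipschitz constant of $x(\ow,\cdot)$. For $\|x-\ox\|\le\gamma$ and small $\zeta$,
\[
\ph(x,\ow)-\la\ov+\zeta,x\ra\ge\nu(\ow,\ov+\zeta)\ge\nu(\ow,\ov)-\la\zeta,\ox\ra-\tfrac L2\|\zeta\|^2 .
\]
Taking $\zeta=(x-\ox)/L$, we obtain on a smaller ball around $\ox$
\[
\ph(x,\ow)\ge\ph(\ox,\ow)+\la\ov,x-\ox\ra+\tfrac1{2L}\|x-\ox\|^2 .
\]
On the same ball, the inequality $\ph\ge\psi_0+\la\mu,\Psi\ra$ gives, for some constant $C_\mu$,
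\[
\ph(x,\ow)\ge\ph(\ox,\ow)+\la v_\mu,x-\ox\ra-C_\mu\|x-\ox\|^2 .
\]
Add these two estimates with weights $1-t$ and $t$. For small $t$, the point $\ox$ minimizes $\ph(\cdot,\ow)-\la v_{\mu_t},\cdot\ra$ on this ball. The ball also contains $x(\ow,v_{\mu_t})$ when $t$ is small, so (i) yields \eqref{seg}.

To prove (ii), take $\mu$ in the interior of $D$, fix a small $t>0$, and put $v:=v_{\mu_t}$. For every small $\eta\in\ker A^*$, the vector $\mu':=\mu_t+\eta$ belongs to $D$ and $v_{\mu'}=v$. Evaluate $\ph\ge\psi_0+\la\mu',\Psi\ra$ at $(x(w,v),w)$. By \eqref{seg} and the Lipschitz continuity of $x(\cdot,v)$,
\[
\nu(w,v)\ge\nu(\ow,v)+\la\nabla_w\psi_0(\ox,\ow)+\nabla_w\Psi(\ox,\ow)^*\mu',\,w-\ow\ra-O(\|w-\ow\|^2).
\]
Since $\nu$ is differentiable, the coefficient of $w-\ow$ equals $\nabla_w\nu(\ow,v)$ and does not depend on $\eta$. Thus $\nabla_w\Psi(\ox,\ow)^*\eta=0$ and $A^*\eta=0$. Ampleness makes $\nabla\Psi(\ox,\ow)$ surjective, so $\eta=0$. Hence $A$ is surjective.

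To prove (iii), let $E$ be the set of all $v$ for which $\bar\xi$ is a KKT point of \eqref{N} with parameters $(\ow,v)$. This set is a convex polyhedron. For $v$ near $\ov$,
\begin{equation}\label{E}
v\in E\iff x(\ow,v)=\ox .
\end{equation}
The forward implication is the local uniqueness of KKT points. For the converse, note that $\ph(\ox,\ow)=f(\bar\xi,\ow)$. So $x(\ow,v)=\ox$ gives $\nu(\ow,v)=f(\bar\xi,\ow)-\la v,\ox\ra$. Then $\bar\xi$ is the minimizer and hence a KKT point.

Under ND we have $\Delta:=\partial_x\ph(\ox,\ow)=\{v_\mu:\mu\in D\}$. By \eqref{E} and Fermat's rule, the points of $E$ near $\ov$ belong to $\Delta$. By \eqref{seg} and \eqref{E}, the set $\Delta$ lies in $\ov+\R_+(E-\ov)$, which coincides with the polyhedron $E$ near $\ov$. Thus $\Delta=E$ near $\ov$. As $A^*$ is injective, $D$ is polyhedral at $\bar\mu$.
\end{proof}

We can now answer the question of the Introduction. For CPWL functions the polyhedrality condition below always holds.

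\begin{theorem}[\textbf{characterization of regular lifts}]\label{main}
Let $\theta$ be cone reducible at $\oz$. Suppose that ND holds or that the parameterization is ample. Then the following are equivalent:

{\bf(i)} Problem \eqref{P} has a regular lift.

{\bf(ii)} ND holds, $\partial\theta(\oz)$ is polyhedral at $\bar\lambda$, and $\ox$ is fully stable.

{\bf(iii)} ND holds, $\partial\theta(\oz)$ is polyhedral at $\bar\lambda$, and \eqref{ssosc} holds.

\noindent In this case, for every resolution $(R,q)$ of $\K$ and all small $\rho>0$, a regular lift with $\bar y=0$ is
\begin{equation}\label{lift}
\text{minimize }\ \ell(x,w)+\rho\,q(y)-\la v,x\ra\quad\text{subject to }\ \Psi(x,w)=Ry,\quad y\ge0 .
\end{equation}
\end{theorem}

\begin{proof}
The set $\partial\theta(\oz)$ is polyhedral at $\bar\lambda$ exactly when $D$ is polyhedral at $\bar\mu$. So (i)$\Rightarrow$(ii) is Proposition~\ref{nec}. When $D$ is polyhedral at $\bar\mu$, the function $\delta_\K$ is CPWL. The problem with objective $\hat\ph$ has multiplier zero, reduced critical cone $\K$ and Hessian $H$. Theorem~\ref{MS}, applied to this problem, and Lemma~\ref{model} give (ii)$\Leftrightarrow$(iii).

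Assume (iii), and take any resolution of $\K$; one exists by Theorem~\ref{res}. For $(w,v)=(\ow,\ov)$, the objective of \eqref{lift} has zero gradient at $(\ox,0)$. This is therefore a KKT point with zero multipliers. LICQ holds because $A$ is surjective. We have
\[
\C=\{(u,y):Au=Ry,\ y\ge0\},\qquad\la(u,y),G(u,y)\ra=\la u,Hu\ra+2\rho\,q(y).
\]
On $\spn\C$ we have $Au=Ry\in\spn\K$. By \eqref{ssosc}, the form $\la u,Hu\ra$ is nonnegative there and vanishes only when $u=0$. In that case $y\in\ker R$, where $q$ is positive definite. The Finsler--Debreu lemma gives SSOSC for small $\rho>0$.

It remains to compare optimal values. Fix a small $\gamma$ as in Lemma~\ref{model} and a small ball $U$ around $(\ox,0)$ of radius at most $\gamma$. By (R1) and (R2), every feasible $(x,y)\in U$ has objective value at least $\hat\ph(x,w)-\la v,x\ra$. Hence $\nu\ge m_\gamma$.

For the reverse inequality, let $\hat x$ be the minimizer for $\hat\ph$. Choose $\hat y\ge0$ with $R\hat y=\Psi(\hat x,w)$ and $q(\hat y)=0$. By (R3), the closed cone $\{y\ge0:q(y)=0\}$ meets $\ker R$ only at the origin. So $\|\hat y\|\le C\|\Psi(\hat x,w)\|$ with a fixed constant $C$. Thus $(\hat x,\hat y)\in U$ for $(w,v)$ near $(\ow,\ov)$, and its objective value is $m_\gamma(w,v)$.
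\end{proof}

A general lift may use any number of auxiliary variables and nonlinear equations. Nevertheless, it cannot have fewer inequalities than the best lift of the form \eqref{lift}.

\begin{theorem}[\textbf{least size of a regular lift}]\label{size}
Under the equivalent conditions of Theorem~\ref{main}, the least size of a regular lift of \eqref{P} is exactly $\kappa(\K)$.
\end{theorem}

\begin{proof}
The lift \eqref{lift} can be chosen of size $\kappa(\K)$. Take any regular lift of size $k$ and define
\[
\Gamma(u):=\inf\big\{\tfrac12\la\xi,G\xi\ra:\xi\in\C,\ \pi\xi=u\big\}.
\]
By SSOSC, this function is proper, closed and convex, and the infimum is attained when finite. Let $\xi_\zeta$ solve \eqref{QP}. Since $\C$ is a cone, $\la\xi_\zeta,G\xi_\zeta\ra=\la\zeta,\pi\xi_\zeta\ra$. The conjugate of $\Gamma$ is therefore $\Gamma^*(\zeta)=\frac12\la\zeta,\pi\xi_\zeta\ra$.

By Theorem~\ref{Rob} and Proposition~\ref{nec}(i), $\pi\xi_\zeta$ is the directional derivative of $M_\gamma(\ow,\cdot)$ at $\ov$. Hence $\Gamma$ is the same for all regular lifts. Computing it for \eqref{lift} by (R1) and (R2) gives
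\begin{equation}\label{Gam}
\Gamma(u)=\tfrac12\la u,Hu\ra+\delta_\K(Au).
\end{equation}

We now extract a resolution from the given lift. Let $P$ be the orthogonal projector onto $\ker A$, and define on $\spn\C$
\[
R_0:=A\pi,\qquad q_0(\xi):=\la\xi,G\xi\ra-\la\pi\xi,H\pi\xi\ra+\|H\|\,\|P\pi\xi\|^2 .
\]
By \eqref{Gam} and ND, we have $R_0\,\C=\K$ and $q_0\ge0$ on $\C$. Given $z\in\K$, choose $u\perp\ker A$ with $Au=z$, and let $\xi\in\C$ attain $\Gamma(u)$. Then $R_0\xi=z$ and $q_0(\xi)=0$. If $0\ne\xi\in\ker R_0$, then $P\pi\xi=\pi\xi$, and so $q_0(\xi)\ge\la\xi,G\xi\ra>0$.

By LICQ, there are linear coordinates $(y,t)\in\R^{k_0}\times\R^j$ on $\spn\C$ in which $\C=\R^{k_0}_+\times\R^j$. Here $k_0\le k$ counts the active inequalities with zero multipliers. Since $\K$ is pointed, $R_0$ vanishes on $\{0\}\times\R^j$, and so $q_0$ is positive definite on this subspace. Consequently $q(y):=\min_tq_0(y,t)$ is a quadratic form. With $Ry:=R_0(y,0)$, the properties just proved become (R1)--(R3). Thus $\kappa(\K)\le k_0\le k$.
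\end{proof}

\section{Regular Lifts in Minimax and Conic Problems}

We start with the constrained minimax problems of \cite[Section~5]{ms}. They correspond to $\ph_0=0$ and $\theta(z',z'')=\max_iz'_i+\delta_Z(z'')$, where $Z$ is a convex polyhedron. Let $l_0$ be the number of active functions in the maximum whose multipliers vanish. Let $K_Z$ be the reduced critical cone of $\delta_Z$, that is, the critical cone of $Z$ modulo its lineality space.

\begin{corollary}[\textbf{lifts of constrained minimax problems}]
At a nondegenerate, fully stable minimizer, a constrained minimax problem has a regular lift. The least size of such a lift is $l_0+\kappa(K_Z)$.
\end{corollary}

\begin{proof}
Here $\partial\theta(\oz)$ is the product of a simplex and a normal cone to $Z$, so $\K$ is isomorphic to $\R^{l_0}_+\times K_Z$. A resolution of $K_Z$ extends to one of $\K$ by adding $l_0$ columns that do not enter $q$. Conversely, in any resolution of $\K$ the columns lying in the face $\{0\}\times K_Z$ form a resolution of that face. The other extreme rays require $l_0$ further columns. Now apply Theorems~\ref{main} and~\ref{size}.
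\end{proof}

For the maximum norm the size is explicit.

\begin{corollary}[\textbf{exponential size for the maximum norm}]
Let $\theta=\|\cdot\|_\infty$ on $\R^m$ and $\oz=0$. Let $\nabla_x\Phi(\ox,\ow)$ be surjective and $\ox$ fully stable. If $\|\bar\lambda\|_1=1$ and $\bar\lambda$ has $l$ zero components, then the least size of a regular lift is $2^l$.
\end{corollary}

\begin{proof}
We may take $h$ to be the identity and $D$ the unit ball of $\|\cdot\|_1$. Then $\K$ consists of the vectors $z$ such that, for some $t\ge0$, we have $z_j=t\operatorname{sign}\bar\lambda_j$ when $\bar\lambda_j\ne0$ and $|z_j|\le t$ otherwise. This cone is isomorphic to $K_l$. Apply Proposition~\ref{cube} and Theorem~\ref{size}.
\end{proof}

For instance, consider minimizing $\frac12\|x\|^2+\|x\|_\infty-\la v,x\ra$ over $\R^m$ for $v$ near $e_1$. The usual epigraph formulation has $2m$ inequalities. The smallest regular lift has $2^{m-1}$.

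For nonpolyhedral cones, nondegeneracy and full stability are no longer enough.

\begin{corollary}[\textbf{lifts of conic programs}]
Let ND hold and let $\ox$ be fully stable.

{\bf(i)} Let $\theta$ be the indicator of a second-order cone $Q$ of dimension at least three. Then a regular lift exists if and only if $\oz\ne0$ or $-\bar\lambda$ is an interior point of $Q$.

{\bf(ii)} Let $\theta$ be the indicator of the positive semidefinite cone. Then a regular lift exists if and only if $\operatorname{rank}\bar\lambda=\dim\ker\oz$ or $\dim\ker\oz=1$.
\end{corollary}

\begin{proof}
By Theorem~\ref{main}, we only have to decide whether $\partial\theta(\oz)$ is polyhedral at $\bar\lambda$. In (i), this set is a point or a ray when $\oz\ne0$. When $\oz=0$ it is $-Q$, which is polyhedral only at its interior points.

In (ii), $-\partial\theta(\oz)$ is a copy of the positive semidefinite cone of order $r=\dim\ker\oz$. It is polyhedral at points of rank $r$, and everywhere if $r=1$. Suppose that $r\ge2$ and $\operatorname{rank}\bar\lambda<r$. Diagonalize $\bar\lambda$ on $\ker\oz$, and fix all entries outside a $2\times2$ principal block containing a zero eigenvalue. The resulting affine section is a three-dimensional second-order cone with our point on its boundary. So polyhedrality fails.
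\end{proof}

Under strict complementarity, $\K=\{0\}$ and the lift has only equality constraints, in agreement with the squared-slack theory of \cite{lff}. The negative parts of the corollary exclude every regular lift, whatever its auxiliary variables.

Finally, cone reducibility cannot be dropped from Theorem~\ref{main}, even for piecewise linear-quadratic outer functions. A function similar to the one below is used in \cite{shn} to show that such functions need not be cone reducible.

\begin{example}[\textbf{a stable piecewise linear-quadratic problem without regular lifts}]\label{plq}
Let $n=1$, $\theta=\frac12\|\cdot\|_\infty^2$ on $\R^2$, $\Phi(x,w)=(x+w_1,w_2)$ and $\ph_0=\frac12x^2$, with all reference points equal to zero. Thus
\[
\ph(x,w)=\tfrac12x^2+\tfrac12\max\{(x+w_1)^2,\,w_2^2\}.
\]
The parameterization is ample. Since $\partial\theta(0)=\{0\}$, this set is polyhedral and its parallel subspace meets $\ker\nabla_x\Phi^*$ only at zero, which is the intrinsic form of ND. The solution is $x=v-\lambda_1$, where the multiplier $\lambda$ minimizes
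\[
\tfrac12\max_\pm\{\lambda_1^2+(\lambda_1\pm\lambda_2)^2\}-v\lambda_1-\la w,\lambda\ra .
\]
This function is strongly convex. Hence $x$ and $\lambda$ are Lipschitz in $(w,v)$, and $\ox$ is fully stable.

Suppose that a regular lift exists. The function $\ph(\cdot,w)$ is convex, and its subgradients tend to zero as $(x,w)\to0$. By Proposition~\ref{nec}(i), every small $(x,w)$ therefore has $x=x(w,v)$ for a small $v$. For such $(x,w)$ and every feasible $\xi=(x,y)\in U$,
\[
f(\xi,w)\ge\nu(w,v)+vx=\ph(x,w),
\]
with equality at $\xi=\xi(w,v)$.

By LICQ and the implicit function theorem, there is a $C^1$ map $\Xi(\xi,w,w')$ near $(\bar\xi,0,0)$ with $\Xi(\xi,w,w)=\xi$ and $c_i(\Xi(\xi,w,w'),w')=c_i(\xi,w)$ for all constraints active at $\bar\xi$. Take $\xi=\xi(w,v)$. Then $w'\mapsto\ph(\pi\Xi(\xi,w,w'),w')$ has the smooth majorant $f(\Xi(\xi,w,w'),w')$, which touches it at $w'=w$.

If $x+w_1=\pm w_2\ne0$, both pieces of the maximum are active, so their gradients in $w'$ must agree. This means that $\nabla_{w'}(\pi\Xi)(\xi,w,w)=(-1,\pm1)$. Letting $(x,w)\to0$ with each of the two signs contradicts the continuity of $\nabla\Xi$.
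\end{example}

\section{Conclusions}

For canonically perturbed CPWL composite problems, nondegeneracy together with the composite SSOSC says exactly that Robinson's conditions hold for some smooth reformulation with auxiliary variables. Among cone reducible problems, this remains true precisely when the subdifferential is polyhedral at the multiplier. The least number of inequalities in the reformulation is $\kappa(\K)$. We computed $\kappa$ for cones over cubes, but the general bounds in Theorem~\ref{res} are far apart. In particular, we do not know whether $\kappa(K)$ is bounded by a polynomial in the number of faces of $K$ that is independent of the dimension.

\end{document}
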